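# On k-Median Clustering in a Constant Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best approximation ratio of small-space multipass streaming algorithms for metric $k$-median, when the stream specifies both the clients and the allowed centers. It is $\alpha_k=1+2(1-1/k)^k$, which increases to $1+2/e$.

For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with ratio $\alpha_k+\varepsilon$. It makes a constant number of passes and keeps $O(k\log^2 n)$ words between stream elements. Distances are polynomially bounded integers that can be evaluated between stored points. For large $k$, the algorithm calls a recent LP rounding theorem of OpenAI. Conversely, for $2\le k\le n/4$, ratio $\alpha_k-\varepsilon$ forces the number of passes times the number of bits to be $\Omega(n)$. The main tool is a coreset for the *centers*: $O(k)$ candidates, found in a constant number of passes, that carry a near-optimal fractional solution.

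If every input point may serve as a center and $k\ge2$ is fixed, we show that the best ratio in polylogarithmic space and passes lies between $1.5$ and $1.57$. It equals $1.5$ for $k=2$.

## 1 Introduction

In metric *$k$-median clustering*, one selects $k$ centers from a set of candidates so as to minimize the total distance from the clients to their nearest centers. Following the first constant factor algorithm [5], the polynomial-time ratio was lowered in many steps to $2+\varepsilon$ [4, 8]. A recent preprint of OpenAI [20] reaches $1+2/e+\varepsilon$. With specified candidates, this is optimal unless P = NP.

The streaming version was introduced by Guha *et al.* [15]. Charikar *et al.* [6] obtained a constant ratio in one pass with $O(k\log^2n)$ space. Chen [7] showed that a small weighted sample of the clients, a *coreset*, preserves the cost of every set of $k$ centers within $1+\varepsilon$. Feldman and Langberg [10] made its size linear in $k$.

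A coreset lets us evaluate given centers, but it need not contain good ones. Choosing the centers among the sampled clients loses a factor of 2. This is why a $5$-approximation becomes a $(10+\varepsilon)$-approximation in [7], and why [20] yields only about $3.47$ by the same route. The constant-pass algorithms of Goyal *et al.* [12], which also handle constraints, have ratio $3+\varepsilon$ with separate candidates and take time exponential in $k$. One could run the parameterized algorithm of [9] on top of multipass submodular maximization [11], but its guesses would take space exponential in $k$.

Chen remarked that, given unlimited time, his coreset should allow $(1+\varepsilon)$-approximate clustering of a stream in a general metric space. We ask what ratio is really possible when the centers have to come from the stream.

**Our results.** Let $\kappa_k=(1-1/k)^k$ and $\alpha_k=1+2\kappa_k$. The following statements are in the model of Section 2, for fixed $\varepsilon>0$.

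* Ratio $\alpha_k+\varepsilon$ is achievable in polynomial time, with $O(k\log^2n)$ space and a number of passes depending only on $\varepsilon$ (Theorem 5.1). For $k\ge1/\varepsilon$ this uses the rounding theorem of [20]. We know of no published algorithm with ratio below 2 and space polynomial in $k$ and $\log n$, even with unlimited time.
* With specified candidates and $2\le k\le n/4$, ratio $\alpha_k-\varepsilon$ requires $\Omega(n/p)$ bits in $p$ passes, regardless of running time (Theorem 6.1).
* If the candidates are exactly the clients, as in [7], the same lower bound holds for ratio $3/2-\varepsilon$. Thus Chen's remark fails for every $k$ in this range when the centers must be input points. For fixed $k$, ratio $1.57+\varepsilon$ is achievable in polylogarithmic space (Theorem 5.2). This version is settled here only for $k=2$.

Our main technical result (Theorem 3.1) does not use [20]. In $O(\varepsilon^{-8})$ passes it finds $k\varepsilon^{-O(1)}$ candidates that carry a fractional solution of mass at most $k+1$ and nearly optimal cost. The budget is the difficulty: a generic LP solver with relative error $\varepsilon$ would overspend by $\varepsilon k$ centers.

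We price centers at $\lambda$ and observe two facts. First, the relevant dual solutions all lie within $O(\mathrm{OPT})$ of one fixed function, even when $\lambda k$ is far larger than $\mathrm{OPT}$. Second, only $O(\mathrm{OPT}/\lambda)$ optimal centers are hard to locate. One greedy pass then cuts off a constant portion of the remaining dual region.

Several ingredients are borrowed.

* Lagrangian prices are from Jain and Vazirani [16], our distance caps resemble the radii of Mettu and Plaxton [19], and threshold greedy is standard in streaming [3].
* Lemma 3.1 adapts an argument of Li and Svensson [17].
* Section 4 uses the leaders of [9], color coding [1] and online gradient descent [22]. Pairing a solution that has surplus centers with such a routine follows [8, 21].
* The rounding in Theorem 5.2 is that of Anand and Lee [2], whose sharper analysis gives $1.546$ offline, in time $f(k)n^{O(1)}$.
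* The lower bound combines the coverage instance of McGregor and Vu [18] with the metric of Guha and Khuller [14].

Section 3 constructs the coreset for the centers. Section 4 shows how to exchange a few centers. Section 5 derives the streaming algorithms, and Section 6 proves the lower bounds. We conclude in Section 7.

## 2 Problem definition

Let $(X,\mathbf d)$ be a metric space, and let $\mathbf b(x,r)$ be the closed ball of radius $r$ about $x$. We put $\mathbf d(x,\emptyset)=\infty$.

**Definition 2.1. (Metric $k$-median.)** *The input is a multiset $P\subseteq X$ of clients and a set $F\subseteq X$ of candidates. The goal is a set $C\subseteq F$ with $|C|\le k$ that minimizes $\nu_C(P)=\sum_{p\in P}\mathbf d(p,C)$. For weighted clients, each term is multiplied by its weight.*

**Definition 2.2. (Streaming model.)** *The input is a sequence of at most $n$ points in arbitrary order, each marked as a client, a candidate, or both. Distances are integers bounded by $n^{O(1)}$ and can be evaluated among the stored points and the current point. A word holds a point or $O(\log n)$ bits. Space is the number of words kept from one stream element to the next. Scratch memory for computations on the stored points is not counted, and is limited only by the running time.*

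Throughout, $1/\varepsilon\ge8$ is an integer. We assume $|F|>k$, since otherwise we output $F$. The following lemma is standard and is proved in Appendix A.

**Lemma 2.1.** *In three passes and $O(k\log^2n+k\varepsilon^{-2}\log n)$ space, one can find a weighted set $S\subseteq P$ and a set $A\subseteq F$ of $k$ candidates such that the following hold with probability at least $0.95$. For every nonempty $C\subseteq F$ with $|C|\le k$, we have $\nu_C(S)=(1\pm O(\varepsilon))\nu_C(P)$. The cost of $A$ is within an absolute constant factor of optimal. After scaling, the weights $w_j$ are positive integers with sum $(n/\varepsilon)^{O(1)}$.*

From now on the clients are those of $S$, and we write $\nu(C)=\nu_C(S)$. Let $O$ be an optimal solution, $\nu_{opt}=\nu(O)$ and $\Gamma=\nu(A)$. Then $\nu_{opt}\le\Gamma=O(\nu_{opt})$. We assume $\Gamma>0$. We also assume $k\ge2$, as one pass finds the best single center.

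Given $T\subseteq F$ with $|T|\ge2$, we call its members *anchors* and assign each client to a nearest anchor. The cluster of $a$ is $S_a$, with weight $W_a$ and cost $\Gamma_a$. Let $L_a=\mathbf d(a,T\setminus\{a\})$. Deleting $a$ while its nearest neighbor stays raises the cost by at most $W_aL_a$.

**Definition 2.3. (Fractional cost.)** *For $R\subseteq F$ and $y\in[0,1]^R$ of mass $|y|=\sum_iy_i\ge1$, let*
$$\Phi(y)=\sum_j w_j\int_0^\infty\big(1-y(\mathbf b(j,t))\big)_+\,dt .$$

This is the cost of assigning every client to its nearest unit of mass, which is the objective of the standard linear program.

**Theorem 2.1. (OpenAI [20], Section 2.2.)** *For every $\varepsilon>0$ there are a constant $c_\varepsilon$ and a deterministic polynomial-time algorithm with the following guarantee. Given a finite rational metric instance with candidates $R$ and budget $k\le|R|$, it opens at most $k+c_\varepsilon$ candidates, at cost at most $(1+2/e+\varepsilon)\min_{|y|\le k}\Phi(y)$.*

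That theorem is stated for unit weights. We replace client $j$ by $w_j$ copies, attached to $j$ by edges of negligible length. This is the only step whose scratch memory may be polynomial in $n$, rather than in $k$ and $\log n$.

We often view clustering as covering. Given *caps* $U_j$, let $\Omega=\{(j,t):0\le t<U_j\}$, with measure $d\mu=w_j\,dt$. A candidate $i$ covers $E(i)=\{(j,t)\in\Omega:t\ge\mathbf d(j,i)\}$. Then
$$\mu\Big(\Omega\setminus\bigcup_{i\in C}E(i)\Big)=\sum_jw_j\min(U_j,\mathbf d(j,C)).\tag{1}$$
Integrals over $\Omega$ are taken with respect to $\mu$.

## 3 A coreset for the centers

### 3.1 The algorithm

**3.1.1 Step 1: refining the anchors.** Let $T$ be a set of anchors. For $a\in T$, let $K_a=S\cap\mathbf b(a,\varepsilon L_a)$. Let $\hat a$ be a candidate in $\mathbf b(a,\varepsilon^2L_a)$ that minimizes $\sum_{j\in K_a}w_j\mathbf d(j,\hat a)$. One pass finds $\hat T=\{\hat a:a\in T\}$. We do this for $T=A$.

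**3.1.2 Step 2: collecting candidates.** We run one process for every pair $(\lambda,G)$, all in parallel. The price $\lambda$ ranges over $\lambda_0=\varepsilon\Gamma/k,\ (1+\varepsilon)\lambda_0,\dots$, up to the first value that is at least $2\Gamma$. The target $G$ ranges over the multiples of $\varepsilon\Gamma$ in $[0,2\Gamma]$.

For $a\in A$ with $W_a>0$ and $j\in S_a$, put
$$\rho_a=\frac{\lambda+2\Gamma_a}{W_a},\qquad U_j=\mathbf d(j,a)+\rho_a .$$
These caps give $\mu(\Omega)\le k\lambda+3\Gamma$. For $R\subseteq F$, define the convex set
$$\mathcal K(R)=\Big\{f:\Omega\to[0,1]\ \Big|\ \int f\ge k\lambda+G,\quad\int_{E(i)}f\le\lambda\ \text{ for all }i\in R\Big\}.$$

Let $\eta=\varepsilon^3/10$. The process starts with $R=A\cup\hat A$. It repeats the following at most $\lceil48/(\eta\varepsilon)^2\rceil+1$ times, and stops early if $\mathcal K(R)$ is empty.

1. Let $f\in\mathcal K(R)$ minimize $\int(1-f)^2$. Set $Z=\emptyset$.
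2. Make one pass with $f$ fixed. When a candidate $i$ arrives, *accept* it if
$$\int_Zf<\varepsilon\Gamma\quad\text{and}\quad\int_{E(i)\setminus Z}f>(1+\eta)\lambda .$$
 In that case add $E(i)$ to $Z$.
3. Add the accepted candidates to $R$.

The output is the union of the sets $R$ over all processes.

**Remark 3.1.** The sets $E(i)$, $i\in R$, cut $\Omega$ into polynomially many cells. By convexity, $f$ is constant on each cell, so it is the solution of a convex quadratic program of polynomial size. Both $f$ and $Z$ can be recomputed from the stored points.

### 3.2 Proof of correctness

Call an anchor $a$ *missed* if $\mathbf d(a,O)>\varepsilon^2L_a$. Call it *pinned* if it is not missed and $\mathbf b(a,L_a/3)$ contains exactly one center $o_a$ of $O$.

**Lemma 3.1.** *Let $|T|\ge k$, and suppose that $u$ anchors are missed. Let $D$ be the set of anchors that are not pinned, and let $Y=O\setminus\{o_a:a\text{ pinned}\}$.*

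*(i) The sum of $W_aL_a$ over the missed anchors is at most $(\nu(T)+\nu_{opt})/\varepsilon^2$.*

*(ii) $|Y|\le|D|\le2u$ and $|T|-|D|+|Y|\le k$.*

*(iii) The set $O'=Y\cup\{\hat a:a\text{ pinned}\}$ has cost at most $(1+3\varepsilon)\nu_{opt}$. Also, $\nu(\hat T)\le(1+3\varepsilon)\nu(T)$.*

*Proof.* (i) If $a$ is missed and $j\in S_a$, then $\varepsilon^2L_a<\mathbf d(j,a)+\mathbf d(j,O)$. Sum this with weights.

(ii) The balls $\mathbf b(a,L_a/3)$ are disjoint. Suppose that $p$ anchors are pinned and $e$ are neither pinned nor missed. Then $p+2e\le k\le|T|=p+e+u$, so $e\le u$ and $|D|\le 2u$. Moreover, $|Y|=|O|-p\le k-p\le|D|$, and $p+|Y|\le k$.

(iii) Let $a$ be pinned. Every client of $K_a$ is served by $o_a$, because $\varepsilon+\varepsilon^2<1/3-\varepsilon$. By the choice of $\hat a$, replacing $o_a$ with $\hat a$ does not raise the total cost of these clients. Any other client of $o_a$ is at distance at least $(\varepsilon-\varepsilon^2)L_a$ from $o_a$, while $\mathbf d(o_a,\hat a)\le2\varepsilon^2L_a$. Its cost therefore grows by a factor of at most $1+3\varepsilon$. The same argument with $T$ in place of $O$ gives the last claim. □

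Define $\mathcal L_R(\lambda)=\min_y\big(\Phi(y)+\lambda(|y|-k)\big)$, where $y$ is supported on $R$.

**Lemma 3.2.** *If $A\subseteq R$ and $\mathcal K(R)=\emptyset$, then $\mathcal L_R(\lambda)<G$.*

*Proof.* By LP duality, some $y\in[0,1]^R$ satisfies
$$\int_\Omega\big(1-y(\mathbf b(j,t))\big)_++\lambda|y|<k\lambda+G.\tag{2}$$
It remains to remove the caps. Consider the anchors with $W_a>0$ one at a time. If $y(\mathbf b(a,\rho_a))=1-\xi<1$, add $\xi$ to $y_a$.

Let $j\in S_a$ and $\mathbf d(j,a)\le t<\rho_a-\mathbf d(j,a)$. The ball $\mathbf b(j,t)$ contains $a$ and lies inside $\mathbf b(a,\rho_a)$, so the integrand at $(j,t)$ drops by $\xi$. The integral thus drops by at least $\xi(W_a\rho_a-2\Gamma_a)=\xi\lambda$, and (2) remains true.

At the end, every ball $\mathbf b(j,U_j)$ has mass at least 1. Hence the integral in (2) equals $\Phi(y)$. □

**Lemma 3.3.** *Apply Lemma 3.1 with $T=A$. If $A\subseteq R$ and $\mathcal K(R)\ne\emptyset$, then $\lambda|Y|\le10\Gamma/\varepsilon^2$.*

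*Proof.* Take $f\in\mathcal K(R)$. By (1), every $C\subseteq R$ satisfies
$$k\lambda\le\int f\le\nu(C)+\lambda|C|.\tag{3}$$
Call an anchor *cheap* if $W_aL_a\le\lambda/2$. The graph joining each anchor to one nearest neighbor is 3-colorable, since no subgraph has more edges than vertices. So we can delete at least a third of the cheap anchors while keeping the nearest neighbor of each deleted one.

If $v$ anchors are deleted, (3) gives $k\lambda\le\Gamma+v\lambda/2+\lambda(k-v)$, that is, $v\le2\Gamma/\lambda$. Hence at most $6\Gamma/\lambda$ anchors are cheap. By Lemma 3.1(i), at most $4\Gamma/(\varepsilon^2\lambda)$ other anchors are missed. Therefore $u\le5\Gamma/(\varepsilon^2\lambda)$, and $|Y|\le2u$. □

**Lemma 3.4.** *A process with $G\ge\nu_{opt}+5\varepsilon\Gamma$ ends with $\mathcal K(R)=\emptyset$.*

*Proof.* Consider one pass, and let $M=\int_Zf$ at its end. We first show that $M\ge\varepsilon\Gamma$.

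Suppose not. Then every candidate $i$ satisfies $\int_{E(i)\setminus Z}f\le(1+\eta)\lambda$. The centers of $O'$ outside $Y$ belong to $R$, so they even satisfy $\int_{E(i)}f\le\lambda$. By (1), Lemma 3.1 and Lemma 3.3,
$$k\lambda+G\le\int f\le M+\nu(O')+k\lambda+\eta\lambda|Y|\le M+\nu_{opt}+4\varepsilon\Gamma+k\lambda .$$
This gives $M\ge\varepsilon\Gamma$, a contradiction.

Suppose that $h$ candidates were accepted, so that $M>(1+\eta)h\lambda$. Let $f'$ be the minimizer for the enlarged set $R$, if one exists. Then $\int_Zf'\le h\lambda$, and so
$$\int_Z(f-f')\ge\eta M/2 .$$
Every member $g$ of $\mathcal K(R)$ has $\int(1-g)\le\mu(\Omega)-k\lambda\le3\Gamma$. In particular, $\mu(Z)\le M+3\Gamma\le4M/\varepsilon$. The Cauchy–Schwarz inequality gives
$$\int(f-f')^2\ge\frac{(\eta M/2)^2}{4M/\varepsilon}\ge\frac{\eta^2\varepsilon^2\Gamma}{16}.$$

Now $f$ is the projection of the constant function 1 onto a convex set containing $f'$. Hence
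$$\int(1-f')^2\ge\int(1-f)^2+\int(f-f')^2 .$$
The left side is at most $\int(1-f')\le3\Gamma$. So at most $48/(\eta\varepsilon)^2$ passes can leave $\mathcal K(R)$ nonempty. □

**Theorem 3.1.** *Given $S$ and $A$, a deterministic polynomial-time algorithm with $O(\varepsilon^{-8})$ passes and $k\varepsilon^{-O(1)}$ additional space finds a set $R\subseteq F$ of size $k\varepsilon^{-O(1)}$ with the following property. Some $y\in[0,1]^R$ has $|y|\le k+1$ and $\Phi(y)\le\nu_{opt}+8\varepsilon\Gamma$.*

*Proof.* In each pass, a process accepts at most $\varepsilon\Gamma/\lambda+1$ candidates. Summing over the prices, targets and passes gives the bound on size.

Some target $G$ lies between $\nu_{opt}+5\varepsilon\Gamma$ and $\nu_{opt}+6\varepsilon\Gamma$. By Lemmas 3.2 and 3.4, $\mathcal L_R(\lambda)\le\nu_{opt}+6\varepsilon\Gamma$ at every price in our list.

The function $\mathcal L_R$ is concave and $\mathcal L_R(0)\ge0$, so $\mathcal L_R(\lambda)/\lambda$ is nonincreasing. Thus the bound worsens by a factor of at most $1+\varepsilon$ between consecutive prices. For $\lambda<\lambda_0$, we have $\mathcal L_R(\lambda)\le\mathcal L_R(\lambda_0)+k\lambda_0$. Therefore $\mathcal L_R\le\nu_{opt}+8\varepsilon\Gamma$ on all of $[0,2\Gamma]$.

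By the minimax theorem, some $y$ satisfies
$$\Phi(y)+2\Gamma(|y|-k)_+\le\nu_{opt}+8\varepsilon\Gamma\le2\Gamma .$$
Both claims about $y$ follow. □

## 4 Exchanging a few centers

Rounding leaves a constant number of surplus centers. We will see that either they are cheap to delete, or a near-optimal solution is only a constant number of exchanges away. This section handles the second case.

### 4.1 A covering routine

Suppose there are $s\ge1$ *slots*. Slot $l$ has a family $F_l$ of candidates, and each $i\in F_l$ covers a set $E_l(i)\subseteq\Omega$. Both can be computed when $i$ arrives.

**Lemma 4.1.** *Suppose that some choice of one candidate per slot leaves measure at most $V$ uncovered. In $Q=(s/\varepsilon)^2$ passes, one can find a list of $Q$ members of each $F_l$ such that*
$$\int\Big(1-\sum_lx_l\Big)_+\le V+\varepsilon\mu(\Omega),$$
*where $x_l(\omega)$ is the fraction of list $l$ that covers $\omega$.*

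*Proof.* Let $\theta=\varepsilon/s^2$ and $f_1=0$. In pass $\tau$, choose for each slot a member of $F_l$ that maximizes $\int_{E_l(i)}f_\tau$. Let $z_\tau(\omega)$ count the chosen sets containing $\omega$. Let $f_{\tau+1}$ be $f_\tau+\theta(1-z_\tau)$, clipped to $[0,1]$.

For $\varphi\in\{0,1\}$ we have, pointwise,
$$(f_{\tau+1}-\varphi)^2\le(f_\tau-\varphi)^2+2\theta(f_\tau-\varphi)(1-z_\tau)+\theta^2s^2 .$$
Summing over $\tau$ and taking the better $\varphi$ yields
$$\Big(1-\sum_lx_l\Big)_+\le\frac1Q\sum_\tau f_\tau(1-z_\tau)+\varepsilon .$$
If $z^*$ is the count for the assumed choice, then $\int f_\tau(1-z_\tau)\le\int f_\tau(1-z^*)\le V$. Integrating completes the proof. □

Draw one member from each list independently. A point is left uncovered with probability
$$\prod_l(1-x_l)\le\Big(1-\frac1s\sum_lx_l\Big)^s\le\kappa_s+(1-\kappa_s)\Big(1-\sum_lx_l\Big)_+ ,\tag{4}$$
where the last step uses convexity and monotonicity.

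### 4.2 The exchange algorithm

**Theorem 4.1.** *Let $T\subseteq F$ with $|T|\ge2$, an integer $t\ge1$ and a number $\Delta>0$ be given. Suppose that there is a solution $O'=(T\setminus D)\cup Y$, where $D\subseteq T$ and $Y\subseteq F$, with*
$$|D|,|Y|\le t,\qquad|T|-|D|+|Y|\le k,\qquad\nu(T),\nu(O')\le\Delta .$$
*Then, with probability at least $0.9$, one can find at most $k$ candidates of cost at most $\alpha_t\nu(O')+O(\varepsilon\Delta)$. This takes $O(t^2/\varepsilon^2)$ passes. For fixed $t$ and $\varepsilon$, it takes polynomial time and $O(|T|)$ additional space.*

*Proof.* We make several guesses, whose number depends only on $t$ and $\varepsilon$. All guesses run in parallel, and we return the cheapest feasible outcome. It suffices to analyze the correct guess. Let $Y=\{o_1,\dots,o_s\}$ and $\gamma=\varepsilon/t$.

*Coloring.* An anchor is *heavy* if $\Gamma_a>\gamma\Delta$, and *light* otherwise. There are at most $1/\gamma$ heavy anchors, and each gets a private color. Each light anchor gets an independent uniform color out of $H=200t^2/\varepsilon$ further colors.

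Guess the colors that occur in $D$, and call them *special*. Let $T_0$ be the set of anchors whose color is not special. An anchor outside $D$ with a special color is a *stray*. Each anchor is a stray with probability at most $t/H$. By the union bound and Markov's inequality, the following hold with probability at least $0.97$.

(a) The members of $D$ have distinct colors.

(b) Every $a\in D$ has a nearest center of $O'$ in $Y\cup T_0$.

(c) The clients whose anchor, or whose center in $O'$, is a stray contribute at most $\varepsilon\Delta$ to $\sum_jw_j(\mathbf d(j,T)+\mathbf d(j,O'))$.

*Deleting anchors.* Let $a_h$ be the member of $D$ with special color $h$. Guess $b_h$, the value $W_{a_h}\mathbf d(a_h,O')$ rounded up to a multiple of $\gamma\Delta$. The triangle inequality gives $\sum_hb_h\le(2+\varepsilon)\Delta$. Guess also whether $a_h$ is served by $T_0$ or by some $o_l$. In the latter case, assign $h$ to slot $l$.

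A candidate $i$ *fits* slot $l$ if every color $h$ assigned to $l$ contains a *witness*, meaning an anchor $a$ with $W_a\mathbf d(a,i)\le b_h$. In particular, $o_l$ fits slot $l$. An unassigned special color contains a witness with $W_a\mathbf d(a,T_0)\le b_h$.

Given fitting candidates $i_1,\dots,i_s$, add them to $T$ and delete one witness of each special color. The resulting set $C$ has at most $k$ centers. Every point $x$ satisfies $\mathbf d(x,C)\le U(x)$, where
$$U(x)=\min\Big(\mathbf d(x,T_0),\ \min_{a_h\text{ heavy}}\big(\mathbf d(x,a_h)+b_h/W_{a_h}\big)\Big).$$
The function $U$ is determined by the guesses, and it is 1-Lipschitz whenever it is finite.

Let $S_{out}$ consist of the clients whose anchor is light and has a special color. Let $S_{in}$ consist of the others. By (c), $\nu_T(S_{out})\le t\gamma\Delta+\varepsilon\Delta=2\varepsilon\Delta$. The values $b_h$ of the light special colors sum to at most $\nu_{O'}(S_{out})+2\varepsilon\Delta$. Hence
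$$\nu_C(S_{out})\le\nu_{O'}(S_{out})+4\varepsilon\Delta .\tag{5}$$

For the other clients, we have $\sum_{S_{in}}w_jU(j)\le\nu(T)+\sum_hb_h\le4\Delta$. Moreover,
$$V:=\sum_{j\in S_{in}}w_j\min(U(j),\mathbf d(j,Y))\le\nu_{O'}(S_{in})+2\varepsilon\Delta .\tag{6}$$
Indeed, each minimum is at most $\mathbf d(j,Y\cup T_0)$. This equals $\mathbf d(j,O')$ unless $j$ is served by a stray. In that case (b) bounds it by $2\mathbf d(j,T)+\mathbf d(j,O')$, and (c) applies. If $s=0$, then (5) and (6) finish the proof, so assume $s\ge1$.

*Leaders.* Let $I_l$ consist of the clients of $S_{in}$ with $\mathbf d(j,o_l)=\mathbf d(j,Y)<U(j)$, with ties broken so that these sets are disjoint. Put
$$\omega_l=\sum_{I_l}w_j,\qquad V_l=\sum_{I_l}w_j\mathbf d(j,o_l),\qquad M_l=\sum_{I_l}w_jU(j).$$
Call slot $l$ *minor* if $I_l=\emptyset$ or $\omega_lU(o_l)\le\gamma\Delta$, and *major* otherwise. A minor slot has $M_l\le V_l+\gamma\Delta$, since $U$ is 1-Lipschitz.

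Let $l$ be major. Every $j\in I_l$ has $U(j)\ge U(o_l)/2$. The clients of $I_l$ within distance $(1+\varepsilon)V_l/\omega_l$ of $o_l$ have weight at least $\varepsilon\omega_l/2$. They therefore contribute at least $\varepsilon\gamma\Delta/4$ to $\sum_{S_{in}} w_jU(j)$.

Sample $\lceil16\ln(20t)/(\varepsilon\gamma)\rceil$ clients of $S_{in}$, with probabilities proportional to $w_jU(j)$. With probability at least $0.95$, the sample contains such a client $\ell_l$ for every major slot. Guess the major slots and their *leaders* $\ell_l$. Guess also $r_l$, the distance $\mathbf d(\ell_l,o_l)<U(\ell_l)$ rounded up to a multiple of $\varepsilon U(\ell_l)$. Since $\omega_lU(\ell_l)\le\omega_lU(o_l)+2V_l\le4M_l$, we get
$$\omega_lr_l\le V_l+5\varepsilon M_l .$$

*Covering.* Let $F_l$ consist of the candidates that fit slot $l$ and, if $l$ is major, lie in $\mathbf b(\ell_l,r_l)$. Then $o_l\in F_l$. For $j\in S_{in}$, use the cap
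$$U_j=\min\Big(U(j),\ \min_{l\text{ major}}\big(\mathbf d(j,\ell_l)+r_l\big)\Big).$$
Every choice from these families gives $\mathbf d(j,C)\le U_j$. So, by (1), $\nu_C(S_{in})$ is at most the uncovered measure. The choice $o_1,\dots,o_s$ leaves at most $V$ uncovered.

A client of a major slot has $U_j\le\mathbf d(j,o_l)+2r_l$. Therefore
$$\mu(\Omega)\le V+2\sum_{l\text{ major}}\omega_lr_l+t\gamma\Delta\le3V+41\varepsilon\Delta .$$
Run Lemma 4.1 with $E_l(i)=E(i)$, and try all $Q^s$ choices from the lists. By (4), one of them has
$$\nu_C(S_{in})\le\kappa_s\mu(\Omega)+(1-\kappa_s)\big(V+\varepsilon\mu(\Omega)\big)\le\alpha_sV+O(\varepsilon\Delta).$$
As $\alpha_s\le\alpha_t$, the theorem follows from (5) and (6). □

## 5 Applications

We will use the estimate $0\le1/e-\kappa_k\le1/(ek)$, which follows from $(1-1/k)^{k-1}\ge1/e\ge\kappa_k$.

**Theorem 5.1.** *Fix $\varepsilon>0$. In the model of Definition 2.2, for every $k$, one can compute an $(\alpha_k+\varepsilon)$-approximate $k$-median clustering with probability at least $2/3$. The algorithm runs in polynomial time and $O(k\log^2n)$ space, and its number of passes depends only on $\varepsilon$.*

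*Proof.* By Lemma 2.1, and after rescaling $\varepsilon$, it suffices to achieve cost $\alpha_k\nu_{opt}+O(\varepsilon\Gamma)$. If $k<1/\varepsilon$, apply Theorem 4.1 with $T=D=A$, $Y=O$, $t=k$ and $\Delta=\Gamma$.

Otherwise $1+2/e\le\alpha_k+\varepsilon$. Compute $R$ by Theorem 3.1, and apply Theorem 2.1 to it with budget $\min(k+1,|R|)$. With $c=c_\varepsilon+1$, this gives a set $T$ of at most $k+c$ candidates, of cost at most
$$(1+2/e+\varepsilon)(\nu_{opt}+8\varepsilon\Gamma)\le4\Gamma .$$

While $|T|>k$ and some anchor has $W_aL_a\le\varepsilon\Gamma/c$, delete that anchor and recompute the clusters. This adds at most $\varepsilon\Gamma$ to the cost. If we reach $|T|\le k$, we are done.

If not, then $\nu(T)\le5\Gamma$ and every anchor has $W_aL_a>\varepsilon\Gamma/c$. By Lemma 3.1(i), at most $6c/\varepsilon^3$ anchors are missed. Compute $\hat T$ in one pass. By Lemma 3.1(ii) and (iii), the hypotheses of Theorem 4.1 hold for $\hat T$, with $t=\lceil12c/\varepsilon^3\rceil$, $\Delta=7\Gamma$ and $\nu(O')\le(1+3\varepsilon)\nu_{opt}$. That theorem returns at most $k$ centers, of cost at most $(1+2/e)\nu_{opt}+O(\varepsilon\Gamma)$. □

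When clients may themselves be opened, the leaders are useful centers too. Note that $1.57<\alpha_3$.

**Theorem 5.2.** *Fix $k$ and $\varepsilon$, and suppose $F=P$. In the model of Definition 2.2, one can compute a $(1.57+\varepsilon)$-approximation with probability at least $2/3$, in a constant number of passes and $\log^{O(k)}n$ space.*

*Proof.* For each center $o_l\in O$ that serves a client of $S$, guess its closest such client $\ell_l$. Guess also $r_l$, the distance $\mathbf d(\ell_l,o_l)$ rounded up to a power of $1+\varepsilon$, or zero if that distance is zero. Define
$$F_l=F\cap\mathbf b(\ell_l,r_l),\qquad \mathbf d_l(j,i)=\max(\mathbf d(j,i),r_l),\qquad U_j=\min_l\big(\mathbf d(j,\ell_l)+r_l\big).$$
Let $i\in F_l$ cover $(j,t)$ when $t\ge\mathbf d_l(j,i)$. Then $\mu(\Omega)\le3(1+\varepsilon)\nu_{opt}$, and $O$ leaves at most $(1+\varepsilon)\nu_{opt}$ uncovered. Beyond the cap $U_j$, every member of some family covers $(j,t)$. So Lemma 4.1 gives lists with
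$$\sum_jw_jV_j\le(1+O(\varepsilon))\nu_{opt},\qquad\text{where } V_j=\int_0^\infty\Big(1-\sum_lx_l(j,t)\Big)_+dt .$$

In each slot, independently, open a random member of the list with probability $3/4$, and open the leader otherwise. We show that client $j$ pays at most $1.57V_j$ in expectation. The algorithm tries all outcomes.

Take the unit of list mass nearest to $j$ under the distances $\mathbf d_l$. Let $p_l$ be the share of slot $l$, and let $\varphi_l(t)$ be the fraction of that share within distance $t$. Then $V_j=\sum_lp_l\int(1-\varphi_l)\,dt$. Let $P_l(t)$ be the probability that the center of slot $l$ is farther than $t$ from $j$. By the weighted AM–GM inequality, the expected cost of $j$ is at most
$$\sum_{l:\,p_l>0}p_l\int P_l(t)^{1/p_l}\,dt .$$

Fix $l$ and drop the subscript. Let $a\ge r$ be the least value of $\mathbf d_l(j,\cdot)$ on the list, so that $a\le\int(1-\varphi)\,dt$. The leader is within $2a$ of $j$, and every list member is within $3a$. Thus $P\le1-\frac34p\varphi$ on $[a,2a)$, $P\le\frac34(1-p\varphi)$ on $[2a,3a)$, and $P=0$ afterwards. Convexity in $\varphi$ gives
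$$\int P^{1/p}dt\le\int(1-\varphi)\,dt+a\big(u(p)+v(p)\big),$$
where $u(p)=(1-\frac34p)^{1/p}$ and $v(p)=(\frac34(1-p))^{1/p}$.

The function $u$ decreases from $e^{-3/4}$, and $v$ increases on $(0,1/3]$. Also $v\le0.141$ everywhere, because $\ln(1-p)+p\ln(1/0.141)\le0.2870<\ln(4/3)$. On the intervals $(0,\frac15]$, $[\frac15,\frac13]$ and $[\frac13,1]$, the sum $u+v$ is therefore at most $0.473+0.078$, $0.444+0.125$ and $0.422+0.141$, respectively. Each of these is below $0.57$. □

## 6 Lower bounds

We reduce from multiparty disjointness. Each of $q\ge2$ players holds a subset of $[N]$. The subsets are either pairwise disjoint, or share one element and are otherwise pairwise disjoint. Deciding which case holds, with error at most $1/3$, takes $\Omega(N/q)$ bits of communication [13].

**Theorem 6.1.** *Let $0<\varepsilon<1/2$, let $n$ be large in terms of $\varepsilon$, and let $2\le k\le n/4$. Consider a randomized algorithm with $p$ passes and $b$ bits of space that succeeds with probability at least $2/3$. It may know the metric space in advance and use unlimited time.*

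*(i) If its ratio is $\alpha_k-\varepsilon$, then $pb=\Omega(\varepsilon^2n)$.*

*(ii) If its ratio is $3/2-\varepsilon$ on instances with $F=P$, then $pb=\Omega(\varepsilon n)$.*

*Proof.* Let $\gamma=\varepsilon/5$, and let $J$ be a set of $m=\Theta(q\gamma^{-2}\log(qN))$ points. For each index $u\in\{0,\dots,N\}$, choose a random map $\pi_u:J\to[q]$.

For each $l\in[q]$ create a *set point* $(u,l)$. Its distance to $j\in J$ is 1 if $\pi_u(j)=l$, and 3 otherwise. Distinct points of $J$ are at distance 2, and so are distinct set points. This is a metric.

By Hoeffding's inequality and a union bound, we can fix the maps so that the following holds. Any $r\le q$ set points with distinct indices are all at distance 3 from at least a $(1-1/q)^r-\gamma$ fraction of $J$. Finally, add $k-q$ isolated points, each both a client and a candidate. Put them so far from everything else that any solution omitting one is worse than all the bounds below.

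The stream contains $J$, the isolated points and $(0,1)$. Player $l$ appends $(u,l)$ for each $u$ in their subset. The players simulate the algorithm with $pqb$ bits. They can evaluate its output on $J$ and on the isolated points, since these are public.

(i) Take $q=\min(k,\lceil2/\varepsilon\rceil)$ and $N=\lfloor n/4\rfloor$. The points of $J$ are clients, and the set points are candidates. If the subsets share an element $u$, then the points $(u,1),\dots,(u,q)$ give cost $m$. If they are disjoint, all candidates have distinct indices, and every solution costs at least $(\alpha_q-2\gamma)m$. This exceeds $(\alpha_k-\varepsilon)m$, because $\alpha_k-\alpha_q\le\varepsilon/2$. The players therefore decide disjointness, and $pb=\Omega(N/q^2)$.

(ii) Take $q=2$ and $N=\lfloor\varepsilon n/40\rfloor$. Every point is now both a client and a candidate. Repeat each point of $J$ exactly $M=\lceil2(N+3)/(\gamma m)\rceil$ times. If the subsets intersect, the optimum is at most $(1+\gamma)Mm$. If they are disjoint, the cost on the copies of $J$ is at least:

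* $(3/2-2\gamma)Mm$ for two set points;
* $(3/2-\gamma-2/m)Mm$ for one set point and one point of $J$;
* $(2-4/m)Mm$ for two points of $J$.

Each of these exceeds $(3/2-\varepsilon)(1+\gamma)Mm$. Hence $pb=\Omega(N)$. □

## 7 Conclusions

Sampling compresses the clients of a $k$-median instance. We have shown that a constant number of further passes compresses the candidates as well, at almost no loss to the linear program. Combined with the rounding of [20], this gives the optimal small-space ratio $\alpha_k$ for specified candidates.

Two questions remain. First, when $F=P$ and $k\ge3$, we do not know the exact threshold. It lies in $[1.5,1.57]$ for fixed $k$, and in $[1.5,\alpha_k]$ when the space must be nearly linear in $k$. Second, our number of passes depends on $\varepsilon$ through the surplus $c_\varepsilon$ of Theorem 2.1, and is presumably far from the best possible.

## References

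[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 1995.

[2] A. Anand and E. Lee. Separating $k$-median from the supplier version. In *Proc. IPCO*, 2024.

[3] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: massive data summarization on the fly. In *Proc. KDD*, 2014.

[4] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[5] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. In *Proc. STOC*, 1999.

[6] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. In *Proc. STOC*, 2003.

[7] K. Chen. On $k$-median clustering in high dimensions. In *Proc. SODA*, 2006.

[8] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. In *Proc. STOC*, 2025.

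[9] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, and J. Li. Tight FPT approximations for $k$-median and $k$-means. In *Proc. ICALP*, 2019.

[10] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *Proc. STOC*, 2011.

[11] M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. Streaming submodular maximization under matroid constraints. In *Proc. ICALP*, 2022.

[12] D. Goyal, R. Jaiswal, and A. Kumar. FPT approximation for constrained metric $k$-median/means. arXiv:2007.11773, 2020.

[13] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. In *Proc. STACS*, 2009.

[14] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 1999.

[15] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan. Clustering data streams. In *Proc. FOCS*, 2000.

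[16] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 2001.

[17] S. Li and O. Svensson. Approximating $k$-median via pseudo-approximation. *SIAM J. Comput.*, 2016.

[18] A. McGregor and H. T. Vu. Better streaming algorithms for the maximum coverage problem. In *Proc. ICDT*, 2017.

[19] R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.

[20] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[21] OpenAI. Single-exponential recovery and bounded-price strictness for metric $k$-median. Preprint, github.com/openai/math, 2026.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. ICML*, 2003.

## A The coreset for the clients

We prove Lemma 2.1 by importance sampling, in the manner of [7, 10].

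The first pass runs the algorithm of [6] on the clients. In $O(k\log^2n)$ space and with probability at least $0.99$, it returns a set $B\subseteq P$ of at most $k$ points whose cost $\Delta=\nu_B(P)$ is within a constant factor of the best $k$ centers in $P$. Those centers cost at most twice the optimum over $F$. Hence $\Delta=O(\nu_C(P))$ for every feasible $C$.

The second pass computes $\Delta$, the size of each cluster $P_b$, and a nearest candidate to each $b\in B$. These candidates, padded to $k$, form $A$. The triangle inequality gives $\nu_A(P)\le2\Delta+\nu_C(P)$ for every feasible $C$. If $\Delta=0$, we take $S=B$ with weights $|P_b|$.

Otherwise, the third pass draws $m=O(k\varepsilon^{-2}\log n)$ independent samples. A client $p\in P_b$ is drawn with probability
$$q_p=\frac{\mathbf d(p,b)}{2\Delta}+\frac1{2|B||P_b|},$$
and each draw gets weight $1/(mq_p)$.

Write $\mathbf d(p,C)=\mathbf d(b,C)+h_C(p)$. Then $|h_C(p)|/q_p\le2\Delta$. By Hoeffding's inequality and a union bound over the at most $n^k$ sets $C$, the sample estimates every sum $\sum_ph_C(p)$ within $\varepsilon\Delta$. Each draw adds at most $2k|P_b|/m$ to the weight of cluster $b$. So, by Chernoff's inequality, every cluster receives weight $(1\pm\varepsilon)|P_b|$. These events hold together with probability at least $0.99$.

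Since $\sum_b|P_b|\mathbf d(b,C)\le\nu_C(P)+\Delta$, the total error is $O(\varepsilon)\nu_C(P)$. Finally, each weight is at least $1/m$. Rounding the weights down to multiples of $\varepsilon/m$ loses a factor of at most $1-\varepsilon$, and scaling by $m/\varepsilon$ makes them integers. □
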